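# The Exact Rate of Super-Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel herding was designed to produce a single sequence of unweighted points whose first $T$ members have Hilbert space error $\mathcal O(1/T)$ for every $T$. We show that for the usual kernels on $\mathbb R^d$ no sequence can do this if the target has unbounded support. We then determine what is possible. For a Gaussian kernel and any Gaussian mixture, or any logistic regression posterior with a Gaussian prior, the optimal rate is $\sqrt{\log\log T}/T$ in every dimension. More generally, we find the optimal rate up to constant factors for tails of the form $\exp(-|x|^\beta)$, for every $\beta>0$.

## 1 INTRODUCTION

Kernel herding [Chen, Welling and Smola, 2010] makes two promises. The first is that $T$ unweighted "super-samples" integrate the unit ball of a reproducing kernel Hilbert space with error $\mathcal O(1/T)$. The second is that the samples come in one order, so that a user may stop at any $T$. The rate was proved under the assumption that the mean embedding is interior to the marginal polytope, and was illustrated with a Gaussian kernel on Gaussian mixtures.

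That assumption fails for infinite-dimensional Mercer kernels on compact spaces [Bach et al., 2012]. There are also specially constructed examples in which the herding weights diverge [Grünewälder, 2022]. These findings leave open whether *any* algorithm can keep both promises in the original examples.

The best positive results we know of come from discrepancy theory. Harvey and Samadi [2014] treat finite-dimensional features. For Gaussian kernels and light-tailed targets on $\mathbb R^d$, kernel thinning [Dwivedi and Mackey, 2024] gives $1/T$ times a power of $\log T$ whose exponent grows with $d$. Tai [2022] removes the logarithms for a fixed $T$, in the weaker supremum norm of the kernel density estimate. In the other direction, comparing consecutive prefixes shows that a sequence cannot beat $1/T$ at all sizes (see also [Owen, 2016]).

We close this gap. For Gaussian tails the optimal rate is $\sqrt{\log\log T}/T$. It is attained by ordering a pool of iid samples, which is the use proposed for herding. If $T$ is known in advance then $\mathcal O(1/T)$ is possible, so the loss comes from the second promise.

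The lower bound holds because a sample in the tail leaves an error that takes a long time to disappear. Before it does, a less extreme sample must be drawn, and that sample leaves its own error. Nested arguments of this kind go back to the theory of irregularities of distribution [Schmidt, 1972].

The upper bound uses repeated halving of paired points, as in [Phillips, 2013, Dwivedi and Mackey, 2024], with the rounding method of [Beck and Fiala, 1981]. The additional ingredient is analytic extrapolation (compare [Demanet and Townsend, 2019]). It lets close pairs in a dense region cancel the imbalance in a distant sparse region, so that the errors of successive halvings become summable.

## 2 OPTIMAL SUPER-SAMPLES

### 2.1 Setting and Results

Let $k$ be a kernel on $\mathbb R^d$ with Hilbert space $\mathcal H$ and feature map $\phi(x)=k(x,\cdot)$. For a distribution $p$ write $\mu=\mathbb E_p[\phi]$, so that $\mu(x)=\mathbb E_{y\sim p}[k(x,y)]$. For any sequence $x_1,x_2,\dots$ in $\mathbb R^d$ put

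$$w_T=T\mu-\sum_{t=1}^T\phi(x_t),\qquad \mathcal E_T=\|w_T\|/T .$$

Thus $\mathcal E_T$ is the worst integration error over the unit ball of $\mathcal H$.

**Proposition 1** *Suppose that $k\ge0$, that $k(x,x)=1$, and that $\mathcal H$ is a dense subspace of $C_0(\mathbb R^d)$. If $p$ has unbounded support, then no sequence satisfies $\mathcal E_T=\mathcal O(1/T)$.*

This covers the Gaussian, Laplace, Matérn and inverse multiquadric kernels. Outside Proposition 1 and Lemmas 3 and 4 we take
$$k(x,y)=\exp(-|x-y|^2/2).$$

We say that $p$ has *tail exponent* $\beta>0$ if it has a density $e^{-V}$, with $V$ locally bounded, and the following hold.

1. There is a Lipschitz function $\nu$, positive away from the origin, with $\nu(sx)=s\nu(x)$ for $s\ge0$. We write $U=\nu^\beta$.
2. If $\beta\le1$, then $V-U$ is bounded. If $\beta>1$, then $V-U=o(U^\theta)$ at infinity, where $\theta=\min\{1,2-2/\beta\}$.

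This class is closed under invertible linear maps, so Gaussian kernels with any covariance are covered. Define

$$\Psi(T)=\begin{cases}(\log T)^{d/(2\beta)},&0<\beta\le1,\\ (\log T)^{1/\beta-1/2},&1<\beta<2,\\ \sqrt{\log\log T},&\beta=2,\\ \sqrt{\log\log\log T},&\beta>2.\end{cases}$$

Positive constants $c,C,T_0$ may depend on $p$ and $d$ and may change from line to line. Our main result is the following.

**Proposition 2** *Let $p$ have tail exponent $\beta$.*

*(a) Every sequence satisfies $\max_{t\le T}t\,\mathcal E_t\ge c\,\Psi(T)$ for all $T\ge T_0$. In particular, $\mathcal E_T\ge c\,\Psi(T)/T$ for infinitely many $T$.*

*(b) There is a sequence with $\mathcal E_T\le C\,\Psi(T)/T$ for all $T\ge T_0$.*

Sections 2.2–2.4 treat $\beta>1$, and Section 2.5 treats $\beta\le1$.

### 2.2 Rare Samples Leave Lasting Errors

The next two lemmas use only $k\ge0$ and $k(x,x)=1$.

**Lemma 3** *Let $x=x_t$, and suppose that $\mu(x)\le1/(4n)$ for an integer $1\le n\le t$. Then $|w_s(x)|\ge1/4$ for all $s\in[t-n,t-1]$, or for all $s\in[t,t+n-1]$.*

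**Proof** Take $s$ in the first interval and $s'$ in the second. Since $k\ge0$,
$$w_{s'}(x)-w_s(x)\le2n\mu(x)-k(x,x_t)\le-1/2 .$$
The two values cannot both have modulus below $1/4$. ■

Put $\mu^*(\rho)=\sup_{|x|\ge\rho}\mu(x)$. Call $(\rho,\Lambda)$ a *barrier* if some $g\in\mathcal H$ has $\|g\|\le1$, satisfies $g\le0$ on $\{|x|\le\rho\}$, and has $\mathbb E_p[g]\ge1/\Lambda$. Necessarily $\Lambda\ge1$, and $\Lambda$ may always be increased.

**Lemma 4** *Let $A\ge1$ be an integer, $J=33A^2$ and $B=10^5A^5$. Suppose that $(\rho_j,\Lambda_j)$, $1\le j\le J$, are barriers with*

$$\mu^*(\rho_1)\le\tfrac14,\qquad B\Lambda_j\le\min\{\Lambda_{j+1},1/\mu^*(\rho_{j+1})\}\quad(j<J).\tag{1}$$

*If $T\ge B\Lambda_J$, then every sequence has $\max_{t\le T}\|w_t\|>A$.*

**Proof** Suppose that $\|w_t\|\le A$ for all $t\le T$. Put $n_j=\lceil4000A^5\Lambda_j\rceil$, $N_j=3n_j$ and $N_0=1$. Then $4N_j\le B\Lambda_j$ for $j\ge1$, so (1) gives
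$$N_{j-1}\le n_j,\qquad 4N_{j-1}\mu^*(\rho_j)\le1 .$$

We construct time intervals $[1,N_J]=W_J\supset\dots\supset W_0$ with $|W_j|=N_j$, and points $y_J,\dots,y_1$, such that

$$|y_j|>\rho_j,\qquad |w_s(y_j)|\ge\tfrac14\ \ (s\in W_{j-1}),\qquad k(y_i,y_j)\le1/J\ \ (i>j).$$

Suppose that $W_j$ and the $y_i$ with $i>j$ are given. Let $g$ be the function of the $j$th barrier. The sum of $g(x_t)$ over the middle third of $W_j$ is at least $n_j/\Lambda_j-2A$. As $g\le1$, at least $3998A^5$ of these times have $|x_t|>\rho_j$.

For each $i>j$,
$$\sum_{t\in W_j}k(y_i,x_t)\le N_j\mu(y_i)+2A\le3A .$$
So at most $3AJ^2=3267A^5$ times in $W_j$ have $k(y_i,x_t)>1/J$ for some $i>j$. We can therefore choose a time $t$ in the middle third that meets both requirements, and we set $y_j=x_t$. Lemma 3 with $n=N_{j-1}$ supplies $W_{j-1}\subset W_j$.

The Gram matrix of the $\phi(y_j)$ has norm at most 2. At the time $s\in W_0$ we obtain
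$$J/16\le\sum_jw_s(y_j)^2\le2A^2,$$
which contradicts $J=33A^2$. ■

**Proof of Proposition 1** Fix $\rho$. Choose a continuous, compactly supported $f_1\ge0$ that vanishes on the ball of radius $\rho$ and has $\mathbb E_p[f_1]=4a>0$. Choose a continuous, compactly supported $f_2$ with values in $[0,1]$ that equals 1 on this ball. Any $g\in\mathcal H$ within uniform distance $a$ of $f_1-af_2$ gives a barrier after normalization.

Thus barriers exist at every radius. Also $\mu^*(\rho)\to0$, because $\mu\in\mathcal H\subset C_0$. For every $A$ we can now satisfy (1) inductively, so $\|w_t\|$ is unbounded. ■

**Proof of Proposition 2(a) for $\beta>1$** Let $\xi$ minimize $\nu$ on the unit sphere, and put $\nu_0=\nu(\xi)$. For $r>\rho$ consider
$$g=\tfrac12\big(\phi(r\xi)-e^{-(r-\rho)^2/2}\phi(\rho\xi)\big).$$
It has norm at most 1 and is nonpositive on $\{x\cdot\xi\le\rho\}$. Hence $(\rho,4/\mu(r\xi))$ is a barrier whenever

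$$\mu(r\xi)\ge2e^{-(r-\rho)^2/2}\mu(\rho\xi).\tag{2}$$

*The case $\beta\ge2$.* Take $r=K\rho^{\beta-1}$, with $K\ge3$ and $\rho$ large. Integrating over the unit ball around $3\rho\xi$ gives
$$\mu(r\xi)\ge\exp\big(-C\rho^\beta-(r-2\rho)^2/2\big)\ge\exp\big(-C\rho^\beta+\rho r/2-(r-\rho)^2/2\big).$$
For large $K$ this proves (2), and $(\rho,\exp(K^2\rho^{2\beta-2}))$ is a barrier. Also
$$\mu^*(\rho)\le e^{-\rho^2/8}+p(|y|\ge\rho/2)\le e^{-c\rho^2}.$$

For a large constant $K'$, the radii $\rho_1=K'\sqrt{\log B}$ and $\rho_{j+1}=K'\rho_j^{\beta-1}$ therefore satisfy (1), and $B\Lambda_J\le\exp(\rho_{J+1}^2)$. If $\beta=2$, then $\log\rho_{J+1}=\mathcal O(A^2)$. If $\beta>2$, then $\log\log\rho_{J+1}=\mathcal O(A^2)$. In both cases Lemma 4 applies with $A=\lfloor c\Psi(T)\rfloor$.

*The case $1<\beta<2$.* We have $V(y)\ge(\nu_0|y|)^\beta-|y|^{2\beta-2}-C$, and the right side is increasing for large $|y|$. Use this monotonicity when $|y|\ge|x|$, and convexity of $s^\beta$ otherwise. For large $|x|$ we get
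$$V(y)\ge(\nu_0|x|)^\beta-C|x|^{2\beta-2}-C|x|^{\beta-1}|x-y| .$$
Integration against $k(x,y)$ gives the first estimate below. Integration over the unit ball around $r\xi$ gives the second:
$$\log\mu^*(\rho)\le-(\nu_0\rho)^\beta+C\rho^{2\beta-2},\qquad \log\mu(r\xi)\ge-(\nu_0r)^\beta-Cr^{2\beta-2}.$$

Take $r=\rho+K\rho^{\beta-1}$, which is at most $2\rho$ for large $\rho$. Then
$$\log\frac{\mu(r\xi)}{\mu(\rho\xi)}\ge-C(K+1)\rho^{2\beta-2},\qquad \frac{(r-\rho)^2}2=\frac{K^2}2\rho^{2\beta-2}.$$
So (2) holds for large fixed $K$, with $\log\Lambda\le(\nu_0\rho)^\beta+C\rho^{2\beta-2}$.

Now define
$$(\nu_0\rho_j)^\beta=\tfrac14\log T+jK'(\log T)^\theta,\qquad \log\Lambda_j=(\nu_0\rho_j)^\beta+C(\log T)^\theta .$$
Suppose that $J\le(\log T)^{1-\theta}/(4K')$. Then $\rho_j^{2\beta-2}=\mathcal O((\log T)^\theta)$ uniformly in $K'$, and $\log B=\mathcal O(\log\log T)$. For large $K'$ and $T$ the hypotheses of Lemma 4 hold. Since $(\log T)^{1-\theta}=\Psi(T)^2$, we may take $A=\lfloor c\Psi(T)\rfloor$. ■

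### 2.3 Halving with Summable Errors

Let $\beta>1$ and $\eta=1/(16d)$. A small $\varepsilon\in(0,1/2]$ will be fixed in Lemma 5. For an integer level $\ell$ put

$$u=u_\ell=\ell\log2,\qquad m=m_\ell=\exp(\varepsilon u^\theta),\qquad R(u)=\begin{cases}u+\varepsilon u^\theta,&\beta\le2,\\u^{1+\varepsilon},&\beta>2,\end{cases}$$

$$I_\ell=\{U\le u-\varepsilon u^\theta\},\qquad O_\ell=\{U\le R(u)\}.$$

Note that $m$ grows faster than any power of $\ell$. A typical set of $2^\ell$ samples is dense in $I_\ell$ and has no point outside $O_\ell$. We first show that the inner region controls the outer one.

**Lemma 5** *For sufficiently small $\varepsilon$ there is $\kappa\in(0,\theta]$, equal to $\theta$ if $\beta\le2$, such that for all large $\ell$, all $\|g\|\le1$ and all $y\in O_\ell$,*
$$|g(y)-g(0)|\le e^{-c\ell^\kappa}+m^\eta\max_{I_\ell}|\nabla g| .$$

**Proof** Fix a unit vector $\xi$ and put $f(t)=\frac{d}{dt}g(t\xi)$. The $j$th directional derivative of $\phi$ has squared norm $(2j-1)!!$. Hence $|f^{(n)}|\le(3n)^{n/2}$ for $n\ge1$.

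The ray through $\xi$ meets $I_\ell$ in $0\le t\le a$, and $O_\ell$ in $0\le t\le b$. Interpolate $f$ at the nodes $a-jD'/n$, $0\le j<n$, where $0<D'\le a$. Let $D\ge b-a+D'$. For $t\in[a,b]$ the remainder is at most
$$(3n)^{n/2}D^n/n!\le(5D/\sqrt n)^n.$$
The moduli of the Lagrange polynomials sum to at most
$$(nD/D')^{n-1}\sum_{j=0}^{n-1}\frac1{j!\,(n-1-j)!}\le(2eD/D')^n .$$
With $n=\lceil200D^2\rceil$ we conclude that
$$\max_{[0,b]}|f|\le e^{-n}+(2eD/D')^n\max_{[0,a]}|f| .\tag{3}$$

If $\beta\le2$, then $b-a\le C_0\varepsilon u^{\theta/2}$, with $C_0$ independent of $\varepsilon$ and $\xi$. Take $D'=C_0\varepsilon u^{\theta/2}$ and $D=2D'$. For small $\varepsilon$ we have $D'\le a$, since $\theta/2\le1/\beta$. Here $n$ is of order $\varepsilon^2u^\theta$, whereas $\log m=\varepsilon u^\theta$. So $(4e)^n\le m^{\eta/2}$ for small $\varepsilon$ and large $\ell$.

If $\beta>2$, choose $\varepsilon$ so that $\kappa=2(1+\varepsilon)/\beta<1$. Take $D'=1$ and $D=Cu^{\kappa/2}\ge b$. Then $n$ is of order $u^\kappa$, and $(2eD)^n=e^{o(u)}\le m^{\eta/2}$.

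In both cases, integrate (3) along the ray. Its length $b$ is polynomial in $\ell$ and is absorbed. ■

All cubes below are half-open. Let $\bar U(x)$ be the supremum of $U$ over the unit lattice cube containing $x$. Since $\nu$ is Lipschitz, $\bar U=U+\mathcal O(1+U^{1-1/\beta})$, and $1-1/\beta<\theta$. The sublevel sets of $U$ have polynomial volume, so the tail assumption gives

$$p(\bar U>s)\le\exp(-s+o(s^\theta)).\tag{4}$$

Let $h=h_\ell$ be the largest power of two not exceeding $m^{-2\eta}$. Take the unit lattice cubes within distance 1 of $I_\ell$, divide them into cubes of side $h$, and call the resulting family $\mathcal Q_\ell$. For large $\ell$, every cube of $\mathcal Q_{\ell-1}$ is a union of cubes of $\mathcal Q_\ell$.

On the cubes of $\mathcal Q_\ell$, both $\bar U$ and $V$ are at most $u-(\varepsilon-o(1))u^\theta$. Also $h^d\ge2^{-d}m^{-1/8}$. Hence, for large $\ell$ and $Q\in\mathcal Q_\ell$,

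$$\bar U\le u_\ell\ \text{ on }Q,\qquad 2^\ell p(Q)\ge4\sqrt m .\tag{5}$$

For a multiset $Z$ write $X_s(Z)=(\#\{z\in Z:\bar U(z)>s\}-1)_+$.

**Lemma 6** *Let $\ell$ be large. Let $Z$ consist of $2^\ell$ points, at least $\sqrt m$ of them in each cube of $\mathcal Q_\ell$. Let $\pi:\mathbb R^d\to O_\ell$ be the identity on these cubes. Then $Z$ splits into equal halves $Z^+,Z^-$ such that:*

*(i) $\big\|\sum_{Z^+}\phi(\pi z)-\sum_{Z^-}\phi(\pi z)\big\|\le e^{-c\ell^\kappa}$;*

*(ii) $|Z^\pm\cap Q|\ge\frac12(1-2\ell^{-2})|Z\cap Q|$ for every $Q\in\mathcal Q_\ell$;*

*(iii) $X_s(Z^\pm)\le\frac12(1+2\ell^{-2})X_s(Z)$ for every $s$.*

**Proof** We arrange $Z$ in pairs and give one member of each pair to each half.

*The pairs.* Put $M=\lceil m^{4\eta}\rceil$. For each $Q\in\mathcal Q_\ell$ that meets $I_\ell$, and each coordinate vector $e_i$, reserve $M$ pairs $(z,z')$ with $z\in Q$ and $z'\in Q+(d+1)he_i$. A cube contributes at most $2dM\le\ell^{-2}\sqrt m$ points, so all these pairs can be taken disjoint.

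List the remaining points by decreasing $\bar U$, breaking ties so that the points of each $Q$ are consecutive. Pair the first with the second, the third with the fourth, and so on.

If $Q$ holds $n$ points, each half receives at least $n(1-\ell^{-2})/2-1$ of them. Since $n\ge2\ell^2$, this gives (ii).

Suppose that $\{\bar U>s\}$ holds $n$ points, $r$ of them reserved. It is a union of unit cubes, so $r\le n/\ell^2$. Its unreserved points form an initial segment of the list, so each half receives at most $(n+r+1)/2$ of the $n$ points. For $n\ge2$ we have $r\le2(n-1)/\ell^2$, which gives (iii). For $n\le1$, (iii) is trivial.

It remains to choose a sign for each pair so that (i) holds.

*What the reserved pairs can cancel.* Put $S(g)=\sum_{\rm reserved}|g(z)-g(z')|$, and let $\|g\|\le1$. Choose $x\in I_\ell$ maximizing $|\nabla g|$, and then $i$ maximizing $|\partial_ig(x)|$. Consider the $M$ pairs reserved for direction $i$ and the cube of $x$. For each of them, $z'-z$ differs from $(d+1)he_i$ by at most $h$ in every coordinate. The Hessian of $g$ has norm at most $\sqrt3$, so
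$$|g(z)-g(z')|\ge h|\partial_ig(x)|-Ch^2 .$$
It follows that $\max_{I_\ell}|\nabla g|\le Ch+CS(g)/(Mh)$.

Insert this into Lemma 5, using $h\le m^{-2\eta}$ and $Mh\ge m^{2\eta}/2$. By homogeneity, for some $\delta\le e^{-c\ell^\kappa}$,
$$|g(y)-g(y')|\le\delta\,(\|g\|+S(g))\qquad(g\in\mathcal H,\ y,y'\in O_\ell).$$

Let $\mathcal B$ be the unit ball of $\mathcal H$. Let $\mathcal Z$ be the set of combinations of the reserved differences $\phi(z)-\phi(z')$ with coefficients in $[-1,1]$. The closed convex set $\mathcal B+\mathcal Z$ has support function $\|g\|+S(g)$. By separation,

$$\phi(y)-\phi(y')\in\delta(\mathcal B+\mathcal Z)\qquad(y,y'\in O_\ell).\tag{6}$$

*Rounding.* In a suitable orthonormal basis, $\phi(x)$ has coordinates $e^{-|x|^2/2}x^\alpha/\sqrt{\alpha!}$. Let $E$ be the span of the basis vectors with $|\alpha|\le\ell^3$. Its dimension $n_E$ is polynomial in $\ell$. The squared distance from $\phi(x)$ to $E$ is the probability that a Poisson variable of mean $|x|^2$ exceeds $\ell^3$. On $O_\ell$ we have $|x|^2\le C\ell^2$, so this probability is at most $2^{-\ell^3}$.

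Take at most $2^\ell$ differences $b_i$ of features of points in $O_\ell$, and coefficients $\lambda_i\in[-1,1]$. Consider the polytope of coefficients $\lambda_i'\in[-1,1]$ for which $\sum(\lambda_i'-\lambda_i)b_i$ is orthogonal to $E$. A vertex has at most $n_E$ coordinates different from $\pm1$. Rounding these to the nearest sign gives signs $\sigma_i$ with

$$\sum_i(\sigma_i-\lambda_i)b_i\in\sum_{i\in F}[-1,1]\,b_i+2^{-\ell}\mathcal B,\qquad|F|\le n_E.\tag{7}$$

Apply (7) first to the unreserved differences $\phi(\pi z)-\phi(\pi z')$, with $\lambda=0$. By (6) and $n_E\delta\le1$, their signed sum lies within $n_E\delta+2^{-\ell}$ of a point of $\mathcal Z$.

Write the negative of that point as a combination of reserved differences, and apply (7) again. These differences have norm at most $Ch$. The total signed sum therefore has norm at most $n_E(\delta+Ch)+2^{1-\ell}$, which proves (i). ■

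### 2.4 Ordering a Pool

A small block occasionally contains a point too extreme for Lemma 6. We will see that such points cost one bounded, nearly orthogonal vector for each of a small number of scales.

**Proposition 7** *Let $\beta>1$. Draw $2^L$ independent points from $p$, and let $\hat\mu$ be their mean embedding. With probability tending to one as $L\to\infty$, they can be ordered so that*

$$\Big\|\sum_{t\le T}\phi(x_t)-T\hat\mu\Big\|\le C\,\Psi(T)\qquad(T_0\le T\le2^L).\tag{8}$$

*For $T=2^\ell\le 2^L$ the left side is at most $Ce^{-c\ell^\kappa}$. Each $|x_t|$ has a bound that is independent of $L$.*

**Proof** *Scales.* Fix a large $\ell_0$, and for $j\ge1$ define
$$s_j=R(u_{\ell_{j-1}}),\qquad \ell_j=\max\{\ell:u_\ell\le(u_{\ell_{j-1}}+s_j)/2\}.$$
Then $s_j-u_{\ell_j}\ge cs_j^\theta$, so (4) gives

$$2^{\ell_j}p(\bar U>s_j)\le\exp(-cs_j^\theta)<1/8.\tag{9}$$

When $\beta<2$, each step increases $\ell_j^{1-\theta}$ by at least a constant. When $\beta=2$ the same is true of $\log\ell_j$, and when $\beta>2$ it is true of $\log\log\ell_j$. Consequently

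$$\#\{j:2^{\ell_j}<T\}\le C\,\Psi(T)^2.\tag{10}$$

The gaps $s_{j+1}^{1/\beta}-s_j^{1/\beta}$ are at least $cs_j^{\theta/2}$ if $\beta\le2$, and at least $cs_j^{1/\beta}$ otherwise. By increasing $\ell_0$ we can make all of them exceed any given constant.

Call $x$ a *$j$-outlier* if $\bar U(x)>s_j$. Choose $a_j$ with $U(a_j)=s_j$. Let $\pi_j$ send every $j$-outlier to $a_j$ and fix all other points, and put $v_j=\phi\circ\pi_j$.

*The pool.* With probability tending to one, the following hold.

1. Every $Q\in\mathcal Q_L$ holds at least $2^{L-1}p(Q)$ points.
2. For every $j\ge1$, the number of $j$-outliers is at most $2^{L-\ell_j}/8$.

The first follows from (5) and Chernoff's bound, since there are at most $m_L$ cubes. For the second, Markov's inequality and (9) bound the failure probabilities by a summable sequence that does not depend on $L$. Each of them tends to zero by the law of large numbers, so their sum does too.

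*The order.* Halve the pool repeatedly, down to blocks of size $2^{\ell_1}$. For a block of size $2^\ell$ with $\ell_{j-1}<\ell\le\ell_j$, use Lemma 6 with $\pi=\pi_j$. This map takes values in $O_\ell$ because $s_j\le R(u_\ell)$. It fixes the cubes of $\mathcal Q_\ell$ by (5). In every split, place second a half containing a point of largest $\bar U$. Order the final blocks internally in any way.

For large $\ell_0$, the products of the factors $1\pm2\ell^{-2}$ lie in $[1/2,2]$. By induction using (ii), a block of size $2^\ell$ holds at least $2^\ell p(Q)/4\ge\sqrt{m_\ell}$ points of each $Q\in\mathcal Q_\ell$. So Lemma 6 remains applicable.

By (iii), such a block has $X_{s_j}\le2^{\ell-\ell_j}/4$, which is less than 1 for $\ell\le\ell_j+1$. For $\ell_j<L$ it follows that

$$\text{every block of size }2^{\ell_j}\text{ has at most one }j\text{-outlier, and the first has none.}\tag{11}$$

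The last assertion holds because the parent of the first block has at most one $j$-outlier, which goes to its second half. If $\ell_j\ge L$, the pool has no $j$-outliers at all. In either case $U(x_t)\le s_j$ for $t\le2^{\ell_j}$, which bounds $|x_t|$.

*The error.* Fix $T$. Let $\omega_\ell(t)$ be the fraction of the dyadic block of length $2^\ell$ containing $t$ that lies in $[1,T]$. Put
$$F_\ell(v)=\sum_t\omega_\ell(t)v(x_t),$$
with $F_\ell=F_L$ for $\ell>L$. The vector in (8) is $(F_0-F_L)(\phi)$. Let $J$ be the first index with $\ell_J\ge L$. Then $v_J=\phi$ on the pool, and telescoping writes the vector as

$$(F_0-F_{\ell_1})(v_1)+\sum_{j=1}^{J-1}(F_{\ell_j}-F_{\ell_{j+1}})(v_{j+1})+\sum_{j=1}^{J-1}(F_0-F_{\ell_j})(v_{j+1}-v_j).\tag{12}$$

The first term has norm at most $2^{\ell_1}$.

For the first sum, note that $(F_{\ell-1}-F_\ell)(v)$ is the difference of the sums of $v$ over the halves of one block, multiplied by a number in $[0,1/2]$. By (i), this sum has norm at most $\sum_\ell e^{-c\ell^\kappa}\le C$.

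For the second sum, $\omega_0-\omega_{\ell_j}$ has modulus at most 1 and is supported on one block of size $2^{\ell_j}$. The function $v_{j+1}-v_j$ vanishes except at $j$-outliers. By (11), the $j$th term is zero if $T\le2^{\ell_j}$. Otherwise it has the form
$$\gamma_j(\phi(y_j)-\phi(a_j)),\qquad|\gamma_j|\le1,\qquad s_j^{1/\beta}-C\le\nu(y_j)\le s_{j+1}^{1/\beta},$$
where this $C$ depends only on $\nu$ and $d$.

Since the gaps are large and $\nu$ is Lipschitz, $|y_i-y_j|\ge|i-j|-1$, and likewise for the $a_j$. Both Gram matrices thus have bounded row sums. By (10), the second sum has norm at most $C\Psi(T)$. This proves (8).

Finally let $T=2^\ell$, where we may assume $\ell\ge\ell_1$. Then $F_0=\dots=F_\ell$. Together with (11), this makes the first term and the second sum in (12) vanish. What remains has norm at most $\sum_{i>\ell}e^{-ci^\kappa}$, which gives the stated bound after decreasing $c$. ■

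**Proof of Proposition 2(b) for $\beta>1$** We have $\mathbb E\|\hat\mu-\mu\|^2\le2^{-L}$. So for each large $L$ there is an ordered pool as in Proposition 7 with $\|\hat\mu-\mu\|\le2^{1-L/2}$. Its $t$th point is bounded independently of $L$. Pass to a diagonal subsequence along which every $x_t$ converges. Since $\phi$ is continuous, both error bounds of Proposition 7 hold for the limiting sequence, with $\mu$ in place of $\hat\mu$. ■

### 2.5 Exponential and Heavier Tails

For $\beta\le1$ the density changes by a bounded factor over unit distances. The error is then governed by the number of unit cubes visited.

**Proof of Proposition 2(a) for $\beta\le1$** Since $|V(x)-V(y)|\le C(1+|x-y|)$, the function $\mu$ is comparable to $e^{-U}$. For the same reason, there is a constant $K$ with
$$\mathbb E_{x\sim p}\big[|x-y|^2k(x,y)\big]\le K^2\mu(y)/2\quad\text{for all }y.$$
Put $g_y(x)=(1-|x-y|^2/K^2)k(x,y)$. This is a combination of $\phi(y)$ and its Laplacian in $y$, so it lies in $\mathcal H$. It is nonpositive for $|x-y|\ge K$, and $\mathbb E_p[g_y]\ge\mu(y)/2$.

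For $y\in\mathbb Z^d$ define
$$H_t(y)=\langle w_t,g_y\rangle^2+\max_{|x-y|\le K}w_t(x)^2 .$$
The Gram matrix of the $g_y$, and that of the features of the maximizing points, have entries bounded by $Ce^{-|y-y'|^2/4}$. Hence $\sum_yH_t(y)\le C\|w_t\|^2$.

Choose $C_1$ with $\mu(x)\le C_1\mu(y)$ for $|x-y|\le K$, and put $n=\lfloor1/(4C_1\mu(y))\rfloor$. At least $c(\log T)^{d/\beta}$ lattice points have $2\le n\le T/3$. Fix one of them, and an interval of $3n$ times.

- If a sample in the middle third lies within $K$ of $y$, Lemma 3 gives $\sum H_t(y)\ge n/16$ over the interval.
- Otherwise $\langle w_t,g_y\rangle$ increases by at least $\mu(y)/2$ at each step of the middle third. Its squares then sum to at least $\mu(y)^2n(n^2-1)/48\ge cn$.

Disjoint intervals of length $3n$ cover at least half of $[1,T]$, so $\sum_{t\le T}H_t(y)\ge cT$. Summing over $y$ proves the claim. ■

For the upper bound we use Theorem 1 of [Aden-Ali, 2026], an algorithmic counterpart of a result in [Banaszczyk, 2012]:

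*For any finite sequence of Euclidean vectors of norm at most 1, there are random signs such that every signed prefix sum is a sum of three, possibly dependent, standard Gaussian vectors.*

**Proof of Proposition 2(b) for $\beta\le1$** Fix $T$, and put $n=T^2$ and $r=C(\log T)^{1/\beta}$. With positive probability, $n$ iid points $z_i$ all lie in the ball of radius $r$ and satisfy $\|\hat\mu-\mu\|\le2/T$. Fix such points.

Represent $\phi(x)$ isometrically in $L^2(\mathbb R^d)$ as the normalized function $e^{-|\cdot-x|^2}$. Then $\phi(x)=G\psi(x)$, where $\psi(x)$ is the normalized function $e^{-2|\cdot-x|^2}$ and $G$ is convolution with a multiple of $e^{-2|\cdot|^2}$. Let $G'$ be $G$ followed by restriction to the ball of radius $2r$. Then
$$\|G'\|_{\rm op}\le C,\qquad\|G'\|_{\rm HS}\le Cr^{d/2},\qquad\|(G-G')\psi(z_i)\|\le C/n.$$

Let $\bar\psi$ be the average of the $\psi(z_i)$. Apply the quoted theorem to the vectors $(\psi(z_i)-\bar\psi)/2$, within their span. By Gaussian concentration and a union bound, every ordering of the vectors $\phi(z_i)-\hat\mu$ admits signs whose signed prefix sums have norm at most
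$$P=C\big(r^{d/2}+\sqrt{\log n}\big)=\mathcal O(\Psi(T)).$$

We remove the signs by the argument of [Chobanyan, 1994]. Take an ordering that minimizes the largest norm $M$ of an unsigned prefix sum. List its positively signed vectors in order, followed by its negatively signed vectors in reverse order. The vectors sum to zero, so all new prefix sums have norm at most $(M+P)/2$. Minimality gives $M\le P$. Hence $\|w_t\|\le P+2$ for all $t\le T$.

Now concatenate such sequences of lengths $T_i=2^{2^i}$. The bounds $\Psi(T_i)$ grow geometrically, so their sum up to the segment containing time $T$ is $\mathcal O(\Psi(T))$. ■

## 3 Examples

### 3.1 Gaussian Mixtures and Bayesian Posteriors

Both families of targets studied by Chen, Welling and Smola [2010] have tail exponent 2.

**Corollary 8** *Let $p$ be a finite mixture of nondegenerate Gaussians, or the posterior of a logistic regression with a nondegenerate Gaussian prior. For any Gaussian kernel, the optimal rate of a sequence, in the sense of Proposition 2, is $\sqrt{\log\log T}/T$. Moreover, for every sequence there is a fixed $f\in\mathcal H$ whose integration error is not $\mathcal O(1/T)$.*

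**Proof** For a mixture with covariances $\Sigma_i$, take $\nu(x)^2=\min_i x^\top\Sigma_i^{-1}x/2$. For the posterior, use the prior covariance in the same formula. In both cases $V=\nu^2+\mathcal O(1+|x|)$, so Proposition 2 applies with $\beta=2$. Since $\|w_T\|$ is unbounded, the uniform boundedness principle gives an $f$ for which $\langle w_T,f\rangle$ is unbounded. ■

The corollary applies to herding with any initialization. In particular, the linear growth of $1/\mathcal E_T$ seen in Figure 2 of [Chen, Welling and Smola, 2010] cannot continue indefinitely.

When the target is available through a pool of iid samples, Proposition 7 orders the pool itself. For fixed $d$ this takes a number of arithmetic operations polynomial in the pool size. Each halving needs sorting, Gaussian elimination, and an approximate projection onto $\mathcal Z$, which is a convex quadratic program.

### 3.2 Knowing the Number of Samples

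A footnote of [Chen, Welling and Smola, 2010] cautions that herding need not be optimal when the number of samples is given in advance. For $\beta>1$ there is an unbounded gap of this kind for every sequence.

**Corollary 9** *If $\beta>1$, then for every $T$ there is a multiset of $T$ points with error at most $C/T$. If $\beta=2$, the sequence constructed for Proposition 2(b) also satisfies $\mathcal E_T=\mathcal O(T^{-1-c})$ along powers of two.*

**Proof** That sequence has $\|w_{2^\ell}\|\le Ce^{-c\ell^\kappa}$, with $\kappa=1$ when $\beta=2$. For a general $T$, take one copy of the prefix of length $2^\ell$ for each power $2^\ell$ in the binary expansion of $T$. The unnormalized errors sum to at most a constant. ■

## 4 DISCUSSION

On an unbounded target, a sequence of super-samples cannot have error $\mathcal O(1/T)$ at every size. For the Gaussian kernel, Proposition 2 gives the exact loss across the range of tail exponents. Once the tails are lighter than exponential, in the sense that $\beta>1$, the dimension disappears from the rate. For Gaussian tails only an iterated logarithm remains.

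Our results are asymptotic. The constants depend on $d$ and $p$, and those in the construction are far too large for it to be recommended in practice. We have also not shown that the greedy herding rule attains the optimal rate. Finding a comparably simple rule that does, with moderate constants, is a natural next problem.

The proof of Proposition 7 uses independence only through two counting properties of the pool. It therefore applies to the output of any Markov chain for which these can be checked. The Gaussian kernel enters more deeply, through the distance over which its functions can be extrapolated, and we expect other kernels to give different rates.
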